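\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf The Sharp Nuisance Rate for an Omnibus Test of Treatment Effect Heterogeneity with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lapenta, Strittmatter and Vergara Merino (2026) justify a bootstrap test of treatment-effect homogeneity with respect to a fixed number of covariates, assuming nuisance errors of order $o(n^{-1/4})$ in $L^2$. We show that this condition ceases to guarantee size control once the number of covariates diverges, and we find the condition that replaces it. Suppose that outcomes are bounded, overlap holds, the score and kernel are nondegenerate, the bootstrap weights are Gaussian, and the level is at most 10\%. Then the cross-fitted test controls size asymptotically in every dimension if the errors are $o(n^{-3/8}(\log n)^{-1/8})$. For any slower order there are null distributions and estimators for which it rejects with probability tending to one. We also obtain the sharp rate at each diverging effective dimension. The logarithm is the price of cross-fitting and disappears with an independent training sample. The exponent $3/8$ cannot be lowered by any test that detects the same alternatives.
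\end{abstract}

\section{Introduction}

An applied researcher who asks whether a treatment effect varies must first choose the characteristics along which it may vary. The list is often long, and it is tempting to put all of it into a single test. It is then important to know whether the conditions that justify the test for two covariates still justify it for ten or twenty.

\citet{lsv}, henceforth LSV, propose such a test. They insert cross-fitted doubly robust scores into an integrated conditional moment (ICM) statistic and obtain critical values from a weighted bootstrap that holds the nuisance estimates fixed. Their theory covers a heterogeneity vector $X_c$ of fixed dimension and requires $L^2$ nuisance errors of order $o_P(n^{-1/4})$. They leave high-dimensional $X_c$ as an open problem.

This paper determines how far their results extend. The answer depends on an effective dimension $R_n$, which is a function of the kernel and the covariate distribution. With $r_n=\min\{R_n,n\}$, the critical size of the nuisance errors is
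\begin{equation}\label{eq:rate}
\varepsilon^*(n,r_n)=n^{-1/4}\,\big[r_n\min\{r_n,\log n\}\big]^{-1/8}.
\end{equation}
For bounded $R_n$ this is the rate of LSV. For $R_n\ge n$ it equals $n^{-3/8}(\log n)^{-1/8}$. In the main simulation design of LSV, nine heterogeneity covariates are enough for $R_n$ to exceed the sample size.

We prove three main results for average effects under unconfoundedness. They assume bounded outcomes, overlap, a nondegenerate score and kernel, and non-Rademacher bootstrap weights with six moments. First, errors of smaller order than \eqref{eq:rate} are sufficient. The test then has asymptotically exact level if $R_n=o(n)$. With weights of zero skewness and a level of at most 10\%, it controls size whatever the dimension. Second, \eqref{eq:rate} is sharp, including its logarithm, for the Gaussian kernel that LSV implement. For every $r_n\to\infty$, errors of any larger order can drive the null rejection probability to one. Third, the polynomial part $n^{-1/4}r_n^{-1/8}$ is a limit for all procedures. If the errors may be of larger order, any test that detects the alternatives detected by the LSV test has size tending to one.

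Two further findings bear on practice. Measuring the errors in $L^4$ restores the rate $n^{-1/4}$ in every dimension, and no $L^p$ norm with $p<4$ does so. Rademacher weights, which LSV allow, are much more fragile: with them, no $L^2$ rate slower than $n^{-1/2}$ suffices in every dimension.

\textbf{Related Literature.} Three strands of work are relevant. The first combines the ICM principle of \citet{bierens} with the orthogonal scores of \citet{dml}. Besides LSV, it includes \citet{lusong} and \citet{escanciano}. These papers show that the feasible moment process is asymptotically equivalent to its oracle version. Such an equivalence is not enough here, because the fluctuations of the statistic themselves vanish as the dimension grows. To our knowledge, the resulting change in the required nuisance rate has not been determined before.

The second strand concerns quadratic statistics in high dimensions. \citet{tanzhu} show, for parametric regressions, that the usual ICM limit and its wild bootstrap break down when the number of covariates diverges. Our result that the null rejection probability vanishes when $R_n/n\to\infty$ is a version of their observation. Gaussian replacement for quadratic forms goes back to \citet{rotar} and is used for high-dimensional tests by \citet{wangxu} and \citet{huang}. We use the same method. These papers do not involve cross-fitted machine-learning estimates.

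The third strand proves lower bounds. Our bound for all tests uses the random-sign construction of \citet{robins}, in the structure-agnostic form of \citet{bkw} and \citet{jin}. The closest antecedent of our mechanism is \citet{kania}. They show in the Gaussian sequence model that the chi-squared test tolerates less $\ell_1$ misspecification than the best test does, by the fourth root of the dimension. The same fourth root appears in our condition on the product of errors. The new elements here are a matching sufficient condition for arbitrary ICM kernels and covariate distributions, the cap at $r_n=n$ that produces the exponent $3/8$, and the exact cost of cross-fitting.

\textbf{Outline.} Section \ref{sec:intuition} explains the rate informally. Section \ref{sec:main} states the results under unconfoundedness. Section \ref{sec:beyond} treats panel difference-in-differences and instrumental variables. Section \ref{sec:design} computes $R_n$ for the simulation design of LSV, and Section \ref{sec:conclusions} concludes. All proofs are in the Appendix.

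\section{Intuition and Overview of the Results}\label{sec:intuition}

The arguments in this section are heuristic. The LSV statistic is a quadratic form in the estimated scores. Its diagonal part is of order one and is reproduced by the mean of the bootstrap distribution. Its off-diagonal part fluctuates on the scale $R_n^{-1/2}$. The bootstrap also multiplies each diagonal term by a squared random weight, which adds noise of order $n^{-1/2}$. The test therefore reacts to shifts of order
\[
R_n^{-1/2}+n^{-1/2}\asymp r_n^{-1/2}.
\]

Now let the propensity score and an outcome regression each be estimated with $L^2$ error $\varepsilon$. The conditional bias of the score then has $L^1$ norm of order at most $\varepsilon^2$. All of this bias may sit on a small group of units with similar covariates. The kernel does not discount pairs within such a group, so the statistic shifts by about $n\varepsilon^4$ in any dimension. This shift is negligible only if $\varepsilon=o(n^{-1/4}r_n^{-1/8})$. Setting $r_n=n$ gives $n^{-3/8}$.

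Cross-fitting creates a second shift. The statistic multiplies scores from different folds, and the bias in one fold is a function of the noise in the others. An estimator can place its errors where the kernel-smoothed training noise is largest. The largest value it can exploit is of order $r_n^{-1/4}\min\{r_n,\log n\}^{1/4}$, and the shift is $\sqrt n\,\varepsilon^2$ times this value. Comparing it with $r_n^{-1/2}$ gives \eqref{eq:rate}.

\section{Many Heterogeneity Covariates under Unconfoundedness}\label{sec:main}

\subsection{The Test and Its Effective Dimension}

We observe $n$ independent copies of $(Y,D,X)$, where $D\in\{0,1\}$ and $Y=Y(D)$. The vector $X_c\in\mathbb{R}^{d_n}$ is a subvector of $X$. The distribution $P$ and all dimensions may depend on $n$. Write $m(X)=\E\{D\mid X\}$ and $\mu_a(X)=\E\{Y\mid X,D=a\}$, and let
\[
V=\mu_1(X)-\mu_0(X)+\frac{D[Y-\mu_1(X)]}{m(X)}-\frac{(1-D)[Y-\mu_0(X)]}{1-m(X)},
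\qquad U=V-\E V .
\]
The null hypothesis $\mathcal{H}_0$ is that $\E\{Y(1)-Y(0)\mid X_c\}$ is constant. Under unconfoundedness it is equivalent to $\E\{U\mid X_c\}=0$.

Let $\rho$ be a symmetric probability measure on $\mathbb{R}^{d_n}$, possibly depending on $n$, and let $K(x,x')=\int\cos(t^T(x-x'))\,d\rho(t)$. Let $\widehat V_i$ be the score with estimated nuisance functions, $\widehat\delta=\E_n\widehat V_i$ its sample mean, and $\widehat U_i=\widehat V_i-\widehat\delta$. The statistic of LSV and its bootstrap counterpart are
\[
S_n=\frac1n\sum_{i,j}\widehat U_i\widehat U_jK(X_{c,i},X_{c,j}),
\qquad
S_n^*=\frac1n\sum_{i,j}w_i^*w_j^*K(X_{c,i},X_{c,j}),
\]
where $w_i^*=\xi_i(\widehat V_i-\E_n\{\xi_j\widehat V_j\})-(\widehat V_i-\widehat\delta\,\E_n\xi_j)$ and the $\xi_i$ are iid weights independent of the data. The test rejects if $S_n$ exceeds $\widehat q_{1-\alpha}$, the conditional $(1-\alpha)$ quantile of $S_n^*$. We fix $\alpha\in(0,1/2)$ throughout.

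There is a map $\phi$ into the unit sphere of a real separable Hilbert space such that $K(x,x')=\ip{\phi(x)}{\phi(x')}$. Put $\iota=\E\phi(X_c)$ and $\psi=\phi-\iota$. With $X_c'$ an independent copy of $X_c$, define
\begin{equation}\label{eq:R}
R_n=\frac{(\E\|\psi(X_c)\|^2)^2}{\E\ip{\psi(X_c)}{\psi(X_c')}^2},
\qquad r_n=\min\{R_n,n\},
\qquad M_n=\|\E\{U\psi(X_c)\}\|^2 .
\end{equation}
The effective dimension $R_n\ge1$ is the effective rank of the centered kernel. The quantity $M_n$ equals $\int|\E\{U\exp(\mathbf{i}t^TX_c)\}|^2d\rho(t)$, the population ICM criterion. Below, $c$ and $C$ are positive constants that do not depend on $n$.

\begin{assumption}\label{as:model}
(i) $(Y(1),Y(0))$ is independent of $D$ given $X$, $|Y|\le C$, and $c\le m(X)\le 1-c$. (ii) $\E\{U^2\mid X_c\}\ge c$ and $\E\|\psi(X_c)\|^2\ge c$.
\end{assumption}

Part (ii) rules out a noiseless score and a kernel that is nearly constant on the data. Nothing else is assumed about $X_c$ or $\rho$. In particular, $X_c=X$ is allowed.

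Let $\varepsilon_n$ be the largest $L^2(P)$ error of $\widehat m$, $\widehat\mu_0$ and $\widehat\mu_1$, and let $\eta_n=\|\widehat m-m\|_2\max_a\|\widehat\mu_a-\mu_a\|_2$. Under cross-fitting both are maximized over folds. Note that $\eta_n\le\varepsilon_n^2$.

\begin{assumption}\label{as:lsv}
The nuisance functions are either trained on an independent sample or cross-fitted. In the latter case there is a fixed number $N\ge2$ of folds, chosen independently of the data, whose sizes differ by at most one. With probability tending to one, $|\widehat\mu_a|\le C$ and $c\le\widehat m\le1-c$. Moreover, $\varepsilon_n=o_P(n^{-1/4})$.
\end{assumption}

\begin{assumption}\label{as:weights}
The law of $e=\xi-1$ does not depend on $n$, and $\E e=0$, $\E e^2=1$, $\E e^4>1$, $\E e^6<\infty$.
\end{assumption}

The bounds and the rate in Assumption \ref{as:lsv} are those of LSV. Assumption \ref{as:weights} covers Gaussian, exponential and Poisson weights. The inequality $\E e^4>1$ excludes only Rademacher weights, to which we return in Section \ref{sec:rademacher}.

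\subsection{Size and Power in Any Dimension}

\begin{assumption}\label{as:rate}
One of the following holds:\\
(i) $\eta_n=o_P\big(\varepsilon^*(n,r_n)^2\big)$;\\
(ii) the training sample is independent and $\eta_n=o_P(n^{-1/2}r_n^{-1/4})$;\\
(iii) all nuisance errors are $o_P(n^{-1/4})$ in $L^4(P)$.
\end{assumption}

\begin{proposition}\label{prop:valid}
Let Assumptions \ref{as:model}--\ref{as:rate} hold.

(a) Under $\mathcal{H}_0$, $\Pr(S_n>\widehat q_{1-\alpha})$ tends to $\alpha$ if $R_n/n\to0$, and to $0$ if $R_n/n\to\infty$.

(b) Under $\mathcal{H}_0$, if $\E e^3=0$ and $\alpha\le0.1$, then $\limsup_n\Pr(S_n>\widehat q_{1-\alpha})\le\alpha$, with no restriction on $R_n$.

(c) If $n\,r_n^{1/2}M_n\to\infty$, then $\Pr(S_n>\widehat q_{1-\alpha})\to1$.
\end{proposition}

When $R_n$ is bounded, Assumption \ref{as:rate}(i) follows from Assumption \ref{as:lsv}, and parts (a) and (c) give the size and consistency conclusions of LSV. Since $r_n\le n$, the condition
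\[
\varepsilon_n=o_P\big(n^{-3/8}(\log n)^{-1/8}\big)
\]
implies Assumption \ref{as:rate}(i) for every $\rho$ and every covariate distribution.

\subsection{Sharpness of the Cross-Fitting Rate}

\begin{proposition}\label{prop:sharp}
Let $K(x,x')=\exp(-|x-x'|^2/2)$, let Assumption \ref{as:weights} hold, and fix $N\ge2$. Take any sequences with $\bar r_n\to\infty$, $\bar r_n\le n$ and $\bar\varepsilon_n/\varepsilon^*(n,\bar r_n)\to\infty$. For large $n$ there are null distributions and $N$-fold cross-fitted estimators that satisfy Assumptions \ref{as:model} and \ref{as:lsv}, with
\[
X_c\in[-1,1]^{d_n},\qquad d_n=O(\log^3n),\qquad R_n\asymp\bar r_n,\qquad \varepsilon_n\le\bar\varepsilon_n,
\]
and for which $\Pr(S_n>\widehat q_{1-\alpha})\to1$.
\end{proposition}

Thus the order in Assumption \ref{as:rate}(i) cannot be relaxed. The estimators in the example are built to be unfavorable. The result shows what an $L^2$ guarantee can certify, and makes no claim about a particular algorithm. When $\bar\varepsilon_n=o(n^{-1/4}\bar r_n^{-1/8})$, any equally accurate estimators trained on an independent sample satisfy Assumption \ref{as:rate}(ii). In that range the failure is caused by cross-fitting.

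\subsection{A Lower Bound for All Tests}

For the rest of this section let $\rho=\rho_1^{\otimes d_n}$, where $\rho_1$ is fixed and $\kappa=\int\cos t\,d\rho_1(t)\in(0,1)$. This includes the standard Gaussian measure. It also includes the uniform measure on $[-1,1]^{d_n}$, which has compact support as in the theory of LSV.

\begin{proposition}\label{prop:all}
Let $\bar r_n\to\infty$, $\bar r_n\le n$ and $0<\bar\varepsilon_n=o(n^{-1/4})$. For large $n$ there are a finite family $\mathcal{N}_n$ of null distributions and an alternative $P_n^1$ with $M_n\asymp\bar\varepsilon_n^4$. All satisfy Assumption \ref{as:model}, with $X_c\in\{0,1\}^{d_n}$, $d_n=O(\log\bar r_n)$ and $R_n\asymp\bar r_n$, and the following statements hold.

(a) Under each of these distributions, the fits $\widehat m=1/2$ and $\widehat\mu_0=\widehat\mu_1=0$ have $\varepsilon_n\le\bar\varepsilon_n$. Their $L^p$ errors are $O(\bar\varepsilon_n\bar r_n^{1/4-1/(2p)})$.

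(b) Every test, randomized or not, satisfies
\[
{\Pr}_{P_n^1}(\text{reject})\le\max_{P\in\mathcal{N}_n}{\Pr}_P(\text{reject})+1/n .
\]

(c) If $n\bar r_n^{1/2}\bar\varepsilon_n^4\to\infty$ and Assumption \ref{as:weights} holds, the LSV test with these fits has power tending to one at $P_n^1$. Hence this test, and every other test with power tending to one at $P_n^1$, has size tending to one on $\mathcal{N}_n$.

(d) If $n\bar r_n^{1/2}\bar\varepsilon_n^4\to0$, then the law of the sample under $P_n^1$ is within $o(1)$ in total variation of its law under a null distribution for which the fits are exact.
\end{proposition}

Part (d) shows that the detection boundary in Proposition \ref{prop:valid}(c) is the best possible, in the worst case, at every diverging effective dimension up to $n$. Part (c) shows that no valid test attains this boundary when the errors may be of larger order than $n^{-1/4}\bar r_n^{-1/8}$. This matches Assumption \ref{as:rate}(ii). A test can escape the requirement only by giving up some of these alternatives.

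Two choices of sequences are of particular interest. First, given any $d_n\to\infty$, let $\bar r_n$ diverge slowly, pad $X_c$ with zeros, and take $\bar\varepsilon_n=n^{-1/4}\bar r_n^{-1/16}$. The rate condition of LSV holds, yet the size tends to one. Their theorem therefore does not extend to any diverging dimension without a stronger assumption. Second, take $\bar r_n=n$ and $\bar\varepsilon_n=a_nn^{-3/8}$ with $a_n\to\infty$ slowly. The $L^p$ errors are $O(a_nn^{-1/8-1/(2p)})$. This is $o(n^{-1/4})$ for $p<4$ and $O(a_nn^{-1/4})$ for $p=4$. So neither the norm nor the order in Assumption \ref{as:rate}(iii) can be weakened.

\subsection{Rademacher Weights}\label{sec:rademacher}

The test is conservative for large $R_n$ because the squared weights are random. Choosing $e=\pm1$ removes that noise. It also removes the protection that the noise gives against bias.

\begin{proposition}\label{prop:rademacher}
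Let $\xi$ be uniform on $\{0,2\}$ and let $\sqrt n\,\bar\varepsilon_n\to\infty$. For large $n$ there are null distributions and nonrandom fits that satisfy Assumptions \ref{as:model} and \ref{as:lsv}, with $X_c\in\{0,1\}^{d_n}$, $d_n=O(\log n)$ and $\varepsilon_n\le\bar\varepsilon_n$, and for which $\Pr(S_n>\widehat q_{1-\alpha})\to1$.
\end{proposition}

\section{Beyond Unconfoundedness}\label{sec:beyond}

Two other tests of LSV use a score of the form $U=V-\delta_0A$, with $\delta_0=\E V/\E A$. For panel difference-in-differences (DiD), let $G$ indicate the treated group, $m(X)=\E\{G\mid X\}$ and $\mu_0(X)=\E\{Y_1-Y_0\mid X,G=0\}$. Then
\[
V=[Y_1-Y_0-\mu_0(X)]\,\frac{G-m(X)}{1-m(X)},\qquad A=G .
\]
For local average treatment effects (LATE), $m$ is the propensity score of a binary instrument $Z$. The variables $V$ and $A$ are the doubly robust scores for the effects of $Z$ on $Y$ and on $D$. Under the identifying assumptions of LSV, homogeneity is equivalent to $\E\{U\mid X_c\}=0$ in both designs. The statistics $S_n$ and $S_n^*$ use
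\[
\widehat U_i=\widehat V_i-\widehat\delta\widehat A_i,\quad
w_i^*=\xi_i(\widehat V_i-\widehat\delta^*\widehat A_i)-\widehat U_i,\quad
\widehat\delta=\frac{\E_n\widehat V_i}{\E_n\widehat A_i},\quad
\widehat\delta^*=\frac{\E_n\{\xi_i\widehat V_i\}}{\E_n\{\xi_i\widehat A_i\}} .
\]
We now center at $\iota=\E\{A\phi(X_c)\}/\E A$ and keep the definitions \eqref{eq:R}. In Assumption \ref{as:model}, the identifying assumptions of the design replace unconfoundedness, and we add $\E A\ge c$. Assumptions \ref{as:lsv} and \ref{as:rate} refer to all regressions that enter the scores.

\begin{proposition}\label{prop:beyond}
(a) Propositions \ref{prop:valid}, \ref{prop:sharp} and \ref{prop:all} hold for the panel DiD test.

(b) If $\xi$ is not supported on two points, they also hold for the LATE test, with the possible exception of Proposition \ref{prop:valid}(b). In the examples the first-stage regressions are fitted exactly.
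\end{proposition}

The exception arises because, with endogenous treatment, recomputing $\widehat\delta^*$ adds bootstrap noise that can be correlated with the off-diagonal part. This matters only when $R_n\asymp n$.

\section{Effective Dimension in the Simulation Design}\label{sec:design}

The main simulations of LSV use standard normal covariates and the kernel $\exp(-|x-x'|^2/2)$. For $X_c\sim\mathcal{N}(0,I_d)$, Gaussian integration gives $\E K=3^{-d/2}$, $\E K^2=5^{-d/2}$ and $\E[(\E\{K\mid X_c\})^2]=8^{-d/2}$. Therefore
\[
R_n=\frac{(1-3^{-d/2})^2}{5^{-d/2}-2\cdot8^{-d/2}+9^{-d/2}} .
\]
This is about $7$ for $d=2$, $80$ for $d=5$, $1{,}660$ for $d=9$ and $3{,}600$ for $d=10$. LSV take $n\in\{500,1000\}$ and report that the test is close to nominal at $d=2$ and mildly conservative at $d=5$. That pattern agrees with Proposition \ref{prop:valid}, although their outcomes are unbounded. Testing with all ten of their covariates would already give $r_n=n$.

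\section{Conclusions}\label{sec:conclusions}

Under our regularity conditions, the test of LSV can be used with any number of heterogeneity covariates, provided the nuisance functions are estimated more accurately. The required $L^2$ rate moves from $n^{-1/4}$ to $n^{-3/8}(\log n)^{-1/8}$ as the effective dimension grows to $n$, and it is sharp along the way. For a sparse regression whose squared error is proportional to the sparsity divided by $n$, the sparsity that an $L^2$ bound can certify falls from about $n^{1/2}$ to about $n^{1/4}$.

Two cases remain open. We have not treated the test for repeated cross sections. We have also not determined whether size is controlled at $R_n\asymp n$ when the weights are skewed or the target is a LATE.

\appendix

\section{Proof of Proposition \ref{prop:valid}}\label{app:valid}

\subsection{Notation}

We treat the three designs together, with $A=\widehat A=1$ under unconfoundedness. In each design $\E\{A\mid X\}\ge0$, so $\|\iota\|\le1$ and $\|\psi\|\le2$. Also $\E U=0$ and $\E\{A\psi\}=0$. Write
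\[
s=r_n^{-1/2},\qquad \psi_i=\psi(X_{c,i}),\qquad f_i=U_i\psi_i,\qquad \nu=\E f_i,
\]
and let $\Sigma=\E\{f_i\otimes f_i\}$, $\Sigma_0=\E\{\psi_i\otimes\psi_i\}$ and $\widehat\Sigma=\E_n\{f_i\otimes f_i\}$. Note that $n^{-1/2}\le s\le1$. Assumption \ref{as:model} and the bound $\E\|\widehat\Sigma-\Sigma\|_{\HS}^2\le C/n$ give
\begin{equation}\label{eq:HS}
\|\Sigma\|_{\HS}\asymp\|\Sigma_0\|_{\HS}\asymp R_n^{-1/2}\le s,\qquad \|\widehat\Sigma\|_{\HS}=O_P(s).
\end{equation}
These Hilbert--Schmidt norms also bound the operator norms. For arrays $w$ and $w'$ put
\[
\G(w)=n^{-1/2}\sum_iw_i\psi_i,\qquad \D(w,w')=n^{-1}\sum_iw_iw_i'\|\psi_i\|^2 .
\]

The letter $I$ denotes a fold. With an independent training sample there is one fold, $I=\{1,\dots,n\}$. Each $o_P$ condition holds with a deterministic bound of the stated order outside an event of vanishing probability. For each fold, that event depends only on its training data. On it we replace the fits for that fold by the true functions. We may therefore assume that all bounds hold surely, with deterministic $\varepsilon=o(n^{-1/4})$ and $\eta\le\varepsilon^2$. In particular $\varepsilon^2=o(s)$.

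Let $\Delta_i=\widehat V_i-V_i-\delta_0(\widehat A_i-A_i)$. For $i\in I$, this is a function $\Delta_I$ of observation $i$, determined by the training data. Let $b_I(X)$ be its conditional mean given $X$ and the training data. Under unconfoundedness,
\begin{equation}\label{eq:bias}
b_I=(\widehat m-m)\left[\frac{\widehat\mu_1-\mu_1}{\widehat m}+\frac{\widehat\mu_0-\mu_0}{1-\widehat m}\right].
\end{equation}
For DiD the first term in brackets is absent. For LATE, $b_I$ is a bounded linear combination of two such expressions. Hence
\[
|\Delta_I|\le C,\qquad\|\Delta_I\|_2\le C\varepsilon,\qquad\|b_I\|_1\le C\eta,
\]
and the same bounds hold for $\widehat A-A$ and its conditional mean. Define
\[
B_I=\frac{|I|}{\sqrt n}\int b_I\psi\,dP,\qquad
H_I=\frac1{\sqrt n}\sum_{i\notin I}(f_i-\nu),\qquad
g_I(x)=\ip{H_I}{\psi(x)} .
\]
Then $\|B_I\|\le C\sqrt n\,\eta=o(1)$. Computing conditional variances fold by fold gives
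\begin{equation}\label{eq:GDelta}
\Big\|\G(\Delta)-\sum_IB_I\Big\|=O_P(\varepsilon).
\end{equation}
The same computation gives $\|\G(\widehat A-A)\|=o_P(1)$, $\E_n\Delta_i=o_P(n^{-1/2})$ and $\E_n\widehat A_i=\E A+o_P(1)$. Thus $\|\G(\widehat A)\|=O_P(1)$ and
\[
\widehat U=U+\Delta-\theta\widehat A,\qquad\theta=\widehat\delta-\delta_0=O_P(n^{-1/2}).
\]

\subsection{The Effect of Nuisance Estimation}

The part of the statistic that the bootstrap does not reproduce is
\[
\mathcal{E}_n=\|\G(\Delta)\|^2+\frac2n\sum_{i\ne j}\Delta_j\ip{f_i-\nu}{\psi_j}.
\]

\begin{lemma}\label{lem:error}
Let Assumptions \ref{as:model} and \ref{as:lsv} hold, and let $\beta$ be a deterministic bound on $\max_I\|B_I\|$. Then
\[
\mathcal{E}_n=\Big\|\sum_IB_I\Big\|^2+2\sum_I\ip{B_I}{H_I}+O_P(\beta\sqrt s)+o_P(s).
\]
\end{lemma}

\begin{proof}
The term $\|\G(\Delta)\|^2$ is handled by \eqref{eq:GDelta}, since $\varepsilon=o(\sqrt s)$. In the double sum, fix the fold $I$ that contains $j$ and condition on its training data.

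The terms with $i\in I$ add up to
\[
\frac1n\sum_{i\ne j\in I}\ip{f_i-\nu}{\Delta_j\psi_j-\int b_I\psi\,dP}
+\frac{|I|-1}{|I|\sqrt n}\sum_{i\in I}\ip{f_i-\nu}{B_I}.
\]
Both sums are centered. In the first, terms with different unordered index pairs are uncorrelated. By \eqref{eq:HS}, the two variances are at most $Cs\varepsilon^2=o(s^2)$ and $Cs\beta^2$.

The terms with $i\notin I$ add up to $n^{-1/2}\sum_{j\in I}\Delta_jg_I(X_{c,j})$. This sum has conditional mean $\ip{B_I}{H_I}$ and conditional variance at most $\int\Delta_I^2g_I^2\,dP\le C\varepsilon\|g_I\|_4^2$. Put $v(x)=\ip{\psi(x)}{\Sigma\psi(x)}$. Then $v\le Cs$ and $\int v\,dP=\tr(\Sigma\Sigma_0)\le Cs^2$. For fixed $x$, $g_I(x)$ is a sum of independent centered terms bounded by $Cn^{-1/2}$. Hence $\E g_I(x)^2\le v(x)$ and $\E g_I(x)^4\le C\{v(x)^2+v(x)/n\}$. Integrating over $x$ yields
\begin{equation}\label{eq:g}
\E\|g_I\|_2^2\le Cs^2,\qquad\E\|g_I\|_4^4\le Cs^3 .
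\end{equation}
The conditional variance is therefore $O_P(\varepsilon s^{3/2})=o_P(s^2)$.
\end{proof}

\begin{lemma}\label{lem:small}
If Assumption \ref{as:rate} also holds, then $\|\G(\Delta)\|^2=o_P(s)$ and $\mathcal{E}_n=o_P(s)$.
\end{lemma}

\begin{proof}
It suffices to show that we can take $\beta=o(\sqrt s)$ and that $\ip{B_I}{H_I}=o_P(s)$. Note that $|\ip{B_I}{H_I}|\le\sqrt n\int|b_Ig_I|\,dP$.

Under (ii), $\beta=C\sqrt n\,\eta=o(\sqrt s)$ and $H_I=0$.

Under (iii), \eqref{eq:bias} gives $\|b_I\|_2=o(n^{-1/2})$. By the Cauchy--Schwarz inequality, $\|B_I\|\le\sqrt n\|b_I\|_2\|\Sigma_0\|_{\HS}^{1/2}=o(\sqrt s)$. By \eqref{eq:g}, $\sqrt n\|b_I\|_2\|g_I\|_2=o_P(s)$.

Under (i), put $L=\min\{r_n,\log n\}^{1/2}\ge1$. Then $\sqrt n\,\eta=o(\sqrt{s/L})$, so $\beta=o(\sqrt s)$. We claim that $|g_I|$ is bounded by $O_P(\sqrt{sL})$ outside a random set of $P$-measure $O_P(n^{-2})$.

If $r_n\le\log n$, then $sL=1$, and the claim follows from $|g_I|\le2\|H_I\|=O_P(1)$. Otherwise $L^2=\log n$. Let $\Pi$ project on the eigenvectors of $\Sigma$ with eigenvalues above $s/L$. Then
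\[
\E\|\Pi H_I\|^2\le\tr(\Pi\Sigma)\le(L/s)\|\Sigma\|_{\HS}^2\le CsL,
\]
which controls $\ip{\Pi H_I}{\psi(x)}$ for all $x$ at once. For fixed $x$, the remainder $\ip{H_I-\Pi H_I}{\psi(x)}$ is a sum of independent centered terms bounded by $Cn^{-1/2}$, with total variance at most $4s/L$. By Bernstein's inequality, with probability at least $1-n^{-2}$ its absolute value is at most
\[
C\{\sqrt{s\log n/L}+n^{-1/2}\log n\}\le C'\sqrt{sL}.
\]
Fubini's theorem and Markov's inequality prove the claim.

On the exceptional set, $|b_Ig_I|\le C\|H_I\|$. Therefore
\[
|\ip{B_I}{H_I}|\le\sqrt n\,\eta\,O_P(\sqrt{sL})+O_P(n^{-3/2})=o_P(s).\qedhere
\]
\end{proof}

\subsection{Expansions of the Statistic and the Bootstrap}

Let $\gamma=\E\{UA\|\psi\|^2\}$ and $\ell_i=(e_i^2-1)\|f_i\|^2-2\gamma e_iU_i/\E A$. Define
\begin{gather*}
C_n=\D(U,U)+2\D(U,\Delta)-2\theta\gamma,\\
T_n=\frac1n\sum_{i\ne j}\ip{f_i}{f_j},\qquad
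T_n^*=\frac1n\sum_{i\ne j}e_ie_j\ip{f_i}{f_j}+\frac1n\sum_i\ell_i .
\end{gather*}
The centering $C_n$ does not depend on the weights. Orders in probability refer to the joint law of data and weights. By \eqref{eq:HS}, $T_n^*=O_P(s)$, and $T_n=O_P(s)$ under $\mathcal{H}_0$.

\begin{lemma}\label{lem:expansion}
Let Assumptions \ref{as:model}--\ref{as:weights} hold. Then $\widehat q_{1-\alpha}=C_n+O_P(s)$. Under $\mathcal{H}_0$,
\[
S_n=C_n+T_n+\mathcal{E}_n+o_P(s),\qquad S_n^*=C_n+T_n^*+o_P(s).
\]
\end{lemma}

\begin{proof}
Since $\sum_i\widehat U_i=0$, we have $S_n=\|\G(U+\Delta)-\theta\G(\widehat A)\|^2$. Separating diagonal terms gives the identity
\begin{equation}\label{eq:identity}
\|\G(U+\Delta)\|^2=\D(U,U)+2\D(U,\Delta)+T_n+\mathcal{E}_n+\frac{2(n-1)}{\sqrt n}\ip{\nu}{\G(\Delta)} .
\end{equation}
Under $\mathcal{H}_0$, $\nu=0$ and $\|\G(U)\|=O_P(1)$. The terms of $S_n$ that involve $\theta$ then equal $-2\theta\ip{\G(U)}{\G(A)}+o_P(n^{-1/2})$. The diagonal part of this inner product is $\gamma+o_P(1)$. Its off-diagonal part is centered with variance $O(s)$. Since $n^{-1/2}\sqrt s=o(s)$, the expansion of $S_n$ follows.

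In every design the bootstrap residuals can be written as
\begin{equation}\label{eq:w}
w_i^*=e_i\widehat U_i-\theta^*\xi_i\widehat A_i-\theta'e_i .
\end{equation}
Under unconfoundedness, $\theta^*=\E_n\{e_i\widehat U_i\}$, $\theta'=\widehat\delta\,\E_ne_i$ and $\sum_iw_i^*=-n(\theta^*+\theta')\E_ne_i$. In the other designs, $\theta^*=\E_n\{e_i\widehat U_i\}/\E_n\{\xi_i\widehat A_i\}$, $\theta'=0$ and $\sum_iw_i^*=0$. In all cases
\[
\theta^*=\E_n\{e_iU_i\}/\E A+o_P(n^{-1/2}),\qquad\theta'=O_P(n^{-1/2}),\qquad\sum_iw_i^*=O_P(1).
\]
Thus $S_n^*=\|\G(eU)+\mathcal{R}\|^2$, where
\[
\mathcal{R}=\G(e\Delta)-(\theta+\theta^*)\G(e\widehat A)-\theta'\G(e)-\theta^*\G(\widehat A)+O_P(n^{-1/2})\,\iota .
\]
We have $\|\mathcal{R}\|^2=O_P(\varepsilon^2+n^{-1})=o_P(s)$.

Let the array $w$ and the vector $h$ be functions of the data. Conditionally on the data, $\ip{\G(eU)}{\G(ew)}$ has mean $\D(U,w)$ and variance at most
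\[
Cn^{-2}\sum_{i,j}w_j^2\ip{f_i}{\psi_j}^2\le C\|\widehat\Sigma\|_{\HS}\,\E_nw_j^2 .
\]
Likewise $\ip{\G(eU)}{h}$ has mean zero and variance at most $\|\widehat\Sigma\|_{\HS}\|h\|^2$. Applying these bounds to the five terms of $\mathcal{R}$ gives
\[
S_n^*=\|\G(eU)\|^2+2\D(U,\Delta)-2(\theta+\theta^*)\D(U,\widehat A)-2\theta'\D(U,1)+o_P(s).
\]
Since $\D(U,\widehat A)=\gamma+o_P(1)$, this equals $C_n+T_n^*-2\theta'\D(U,1)+o_P(s)$. Hence $S_n^*=C_n+O_P(s)$, and Markov's inequality transfers this bound to the conditional quantile. Under $\mathcal{H}_0$, $\D(U,1)=o_P(1)$, which proves the last claim.
\end{proof}

\subsection{Gaussian Approximation}

In this subsection $\mathcal{H}_0$ and Assumptions \ref{as:model}--\ref{as:weights} hold. Let $(\Gamma,\Lambda)$ be centered Gaussian with the covariance of $(e_if_i,\ell_i)$. Put
\[
Q=\|\Gamma\|^2-\tr\Sigma,\qquad Q^*=Q+n^{-1/2}\Lambda,
\]
and let $F^*$ be the distribution function of $Q^*$.

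Under unconfoundedness and for DiD, $\E\{UA\mid X\}=\E\{U\mid X\}$. Hence $\gamma=0$ and $\Var\ell_i=(\E e^4-1)\E\|f_i\|^4\ge c$. For LATE, $\Var\ell_i\ge\E(e^2-1-e\E e^3)^2\,\E\|f_i\|^4\ge c$ when $e$ is not supported on two points. Therefore
\[
\Var Q^*=2\|\Sigma\|_{\HS}^2+n^{-1}\Var\ell_i\asymp s^2 .
\]
By \citet{cw}, a nonzero polynomial $W$ of degree at most two in Gaussian variables satisfies $\Pr(|W|\le u\|W\|_2)\le C\sqrt u$, with a universal constant. The bound passes to $L^2$ limits. Applied to $Q^*-x$, it shows that the functions $x\mapsto F^*(sx)$ are uniformly equicontinuous.

\begin{lemma}\label{lem:gauss}
If $\varphi$ and its first three derivatives are bounded, then $\E\varphi(T_n/s)-\E\varphi(Q/s)\to0$. Moreover, with ${\Pr}^*$ denoting probability given the data,
\[
\sup_x|{\Pr}^*(S_n^*-C_n\le x)-F^*(x)|=o_P(1).
\]
\end{lemma}

\begin{proof}
In $T_n^*$, replace the pairs $(e_if_i,\ell_i)$ one at a time by independent copies $(\Gamma_i,\Lambda_i)$ of $(\Gamma,\Lambda)$. Given the other pairs, the statistic is affine in the $i$th pair $(y,l)$. Its linear part is $n^{-1}(2\sum_{j\ne i}\ip{y}{y_j}+l)$, where each $y_j$ is $e_jf_j$ or $\Gamma_j$. In a Taylor expansion of $\varphi$, the terms of first and second order thus have the same expectation before and after the replacement.

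For the remainder, put $v(y)=\ip{y}{\Sigma y}$. We have $\E v(y)=\|\Sigma\|_{\HS}^2\le Cs^2$ for both kinds of $y$. It follows that $\E v(y)^{3/2}\le Cs^{5/2}$. For $y=e_if_i$ this uses $v(f_i)\le Cs$, and for $y=\Gamma_i$ it uses $\E v(y)^2\le3(\E v(y))^2$. Next, $\E|\ip{y}{y_j}|^3\le Cs^2$. If one of the two vectors is Gaussian, this follows by conditioning on the other. Otherwise it follows from boundedness of $f_i$ and $\E\ip{f_i}{f_j}^2\le Cs^2$. By Rosenthal's inequality, applied conditionally on $y$, the total error of the $n$ replacements is at most
\[
Cn\,(ns)^{-3}\big(n^{3/2}s^{5/2}+ns^2+1\big)\le Cn^{-1/4}.
\]
After all replacements the statistic is $\|n^{-1/2}\sum_i\Gamma_i\|^2-\E_n\|\Gamma_i\|^2+\E_n\Lambda_i$. It differs from a copy of $Q^*$ by $O_P(s/\sqrt n)$. Hence $\E\varphi(T_n^*/s)-\E\varphi(Q^*/s)\to0$. The same argument with the pairs $(f_i,0)$ proves the first claim.

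For the second claim we use the device of \citet{hoeffding}. Let $T_n^{**}$ be computed from the same data and an independent set of weights. The two pairs attached to observation $i$ are uncorrelated, so their Gaussian replacements are independent. Applying the argument above to $\varphi(T_n^*/s)\varphi(T_n^{**}/s)$ shows that its expectation is $(\E\varphi(Q^*/s))^2+o(1)$. Consequently $\E^*\varphi(T_n^*/s)-\E\varphi(Q^*/s)\to0$ in $L^2$. By Lemma \ref{lem:expansion}, the same holds in probability with $S_n^*-C_n$ in place of $T_n^*$. Approximating indicators by smooth functions on a finite grid, and using tightness and equicontinuity, gives the uniform statement.
\end{proof}

The next lemma shows that independent Gaussian noise raises the relevant quantiles. The idea of comparing tails of quadratic forms by locating a mode is taken from \citet{sb}.

\begin{lemma}\label{lem:tail}
If $\Lambda$ is independent of $\Gamma$, then $\Pr(F^*(Q)>1-a)\le a$ for every $a\in(0,0.104]$.
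\end{lemma}

\begin{proof}
Write $Q=\sum_{j\ge1}\lambda_j(\zeta_j^2-1)$, where the $\lambda_j\ge0$ are summable and $\zeta_0,\zeta_1,\dots$ are independent standard normal variables. For $u>0$ let $p_u$ be the smooth density of $Q+\sqrt u\,\zeta_0$. Gamma and normal laws are self-decomposable, and this class is closed under affine maps, convolution and weak limits. Every self-decomposable law is unimodal \citep{yamazato}, so $p_u$ is unimodal.

Let $\chi_2^2$ be an independent chi-squared variable with two degrees of freedom. The identities $\E\{\zeta^2h(\zeta^2)\}=\E h(\zeta^2+\chi_2^2)$ and $\E\{\zeta h(\zeta)\}=\E h'(\zeta)$ give
\[
xp_u(x)=\sum_j\lambda_j\big[\E p_u(x-\lambda_j\chi_2^2)-p_u(x)\big]-up_u'(x).
\]
At a mode the right side is nonpositive. The mode is therefore nonpositive, and $p_u'\le0$ on $[0,\infty)$. By the heat equation, $\partial_u\Pr(Q+\sqrt u\,\zeta_0>x)=-p_u'(x)/2$. It follows that
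\begin{equation}\label{eq:tail}
\Pr(Q>x)\le\Pr(Q^*>x)\qquad\text{for all }x\ge0 .
\end{equation}

It remains to show that the $(1-a)$ quantile of $Q^*$ is nonnegative. Let $W=Q^*/(\Var Q^*)^{1/2}$, $p=\Pr(W>0)$ and $z=\E W_+=\E W_-$. The characteristic function of $Q+\sqrt u\,\zeta_0$ has modulus $\exp(-ut^2/2)\prod_j(1+4\lambda_j^2t^2)^{-1/4}$. That of $W$ thus has modulus at most $(1+2t^2)^{-1/4}$. Integration by parts gives
\[
z=\frac1\pi\int_0^\infty\frac{1-\E\cos(tW)}{t^2}\,dt
\ge\frac1\pi\int_0^\infty(1+2t^2)^{-5/4}dt
=\frac{\mathrm{Beta}(1/2,3/4)}{2\sqrt2\,\pi}>0.2696 .
\]
A variable with a nonincreasing density on $[0,\infty)$ is a scale mixture of uniform variables. Its second moment is therefore at least $4/3$ times its squared mean. Applying this to $W$ given $W>0$, we obtain
\[
1=\E W_+^2+\E W_-^2\ge\frac{4z^2}{3p}+z^2,
\]
so $p>0.104$. Now apply \eqref{eq:tail} at the $(1-a)$ quantile of $Q^*$.
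\end{proof}

\subsection{Completion of the Proof}

For parts (a) and (b), Lemmas \ref{lem:small} and \ref{lem:expansion} give $S_n-C_n=T_n+o_P(s)$. Every subsequence has a further subsequence along which $Q/s$ converges in law and $F^*(s\,\cdot)$ converges uniformly to a continuous distribution function. We work along such a subsequence. By Lemma \ref{lem:gauss}, $F^*(S_n-C_n)$ and $F^*(Q)$ have a common limit in law, say $\Theta$. By the second part of that lemma, every limit point of the rejection probability lies between $\Pr(\Theta>1-\alpha)$ and $\Pr(\Theta\ge1-\alpha)$.

If $R_n/n\to0$, then $Q^*-Q=o_P(s)$ and $\Theta$ is uniform. If $R_n/n\to\infty$, then $Q=o_P(s)$ and $\Theta=1/2$. This proves (a). If $\gamma=0$ and $\E e^3=0$, then $e_if_i$ and $\ell_i$ are uncorrelated, so Lemma \ref{lem:tail} applies. It yields $\Pr(\Theta>1-a)\le a$ for $a\le0.104$. Letting $a\downarrow\alpha$ proves (b).

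For (c), put $\tau^2=nM_n=n\|\nu\|^2$, so that $\tau^2/s\to\infty$. The Hoeffding decomposition and \eqref{eq:HS} give $T_n=(n-1)\|\nu\|^2+O_P(\tau\sqrt s+s)$. By Lemma \ref{lem:small}, the last two terms of \eqref{eq:identity} are $o_P(s+\tau\sqrt s)$. The terms of $S_n$ and $C_n$ that involve $\theta$ are $O_P(n^{-1/2}(1+\tau))=o_P(\tau^2)$. Hence $S_n=C_n+\tau^2(1+o_P(1))$, while $\widehat q_{1-\alpha}=C_n+O_P(s)$. \qed

\section{Proofs of the Lower Bounds}

\subsection{Proof of Proposition \ref{prop:sharp}}

\noindent\underline{The distribution.}
Write $r=\bar r_n$ and set
\[
k=\lfloor\min\{r,\tfrac18\log_2n\}\rfloor,\quad q=r^{-1/2},\quad\omega=\tfrac12\sqrt{k/r},\quad t^2=\log(1/\omega),\quad k'=\lceil k(1+t^4)\rceil .
\]
Then $k\to\infty$ and $k+k'=O(\log^3n)$. Let $v$ and $w$ be uniform on $\{\pm1\}^k$ and $\{\pm1\}^{k'}$. Let $J$ be Bernoulli$(q)$, $D$ be Bernoulli$(1/2)$, and $Y=Y(0)=Y(1)$ be uniform on $\{\pm1\}$. All five are independent. Put
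\[
X=X_c=\big(v/\sqrt k,\ (1-J)\,t\,w/\sqrt{k'}\big)\in[-1,1]^{k+k'} .
\]
The null holds, $m=1/2$, $\mu_0=\mu_1=0$ and $U=2(2D-1)Y$.

\medskip\noindent\underline{The effective dimension.}
Let $\varpi=J+(1-J)\sqrt\omega$, and let primes on random variables denote an independent copy. Then
\[
K(X,X')=\exp(-1)\,\varpi\varpi'+\exp(-1)\,\varpi\varpi'\{\exp(X^TX')-1\}.
\]
The function $\ip{\psi(X)}{\psi(X')}$ is obtained from $K$ by double centering, which is an orthogonal projection in $L^2(P\otimes P)$. The projection of the first term has norm at most $\Var\varpi\le q$. Given $J$ and $J'$, the variable $X^TX'$ is a Rademacher sum with variance at most $2/k$. The second term therefore has norm at most $C\E\varpi^2/\sqrt k\le C\omega/\sqrt k$. Hence $\E\ip{\psi(X)}{\psi(X')}^2\le C/r$.

Conversely, the functions $v_jv_j'$, $j\le k$, are orthonormal and doubly centered. Independence, the bound $\varpi\varpi'\ge\omega$ and Jensen's inequality give
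\[
\E\{Kv_jv_j'\}\ge\exp(-1)\,\omega\sinh(1/k)\cosh(1/k)^{k-1}\ge\exp(-1)\,\omega/k .
\]
By Bessel's inequality, $\E\ip{\psi(X)}{\psi(X')}^2\ge c\,\omega^2/k\ge c'/r$. Finally,
\[
\E\|\psi\|^2=1-\E K\ge1-\exp(-1)\cosh(1/k)^k\ge1-\exp(-1/2).
\]
So Assumption \ref{as:model} holds, $R_n\asymp r$ and $s\asymp r^{-1/2}\asymp\omega/\sqrt k$.

\medskip\noindent\underline{The largest smoothed residual.}
For $u\in\{\pm1\}^k$ let $x_u=(u/\sqrt k,0)$, a point of probability $q2^{-k}$. We claim that for every fold, with probability tending to one,
\begin{equation}\label{eq:max}
\max_ug_I(x_u)\ge c\sqrt\omega .
\end{equation}
Let $\bar g_I$ be the average of $g_I(x_u)$ over $u$. It is the inner product of $H_I$ with a fixed vector of norm at most two, so $\bar g_I=O_P(\sqrt s)=o_P(\sqrt\omega)$. By symmetry, $\ip{\iota}{\phi(x_u)}$ does not depend on $u$. Let $v_{ij}$ be coordinate $j$ of $v$ for observation $i$, and put $y_{iu}=k^{-1}\sum_ju_jv_{ij}$. Then
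\[
g_I(x_u)-\bar g_I=\frac{\exp(-1)}{\sqrt n}\sum_{i\notin I}U_i\varpi_i\{y_{iu}+\varrho(y_{iu})\},
\qquad\varrho(y)=\exp(y)-y-\cosh(1/k)^k .
\]
For $|y|\le1$ we have $|\varrho(y)|\le y^2+1/k$. The part involving $\varrho$ is thus a sum of independent centered terms bounded by $Cn^{-1/2}$, with variance at most $C\omega/k^2$. By Bernstein's inequality and a union bound over the $2^k$ values of $u$, it is uniformly
\[
O_P(\sqrt{\omega/k}+k/\sqrt n)=o_P(\sqrt\omega).
\]

The maximum of the linear part is $\exp(-1)k^{-1}\sum_j|\Xi_j|$, where $\Xi_j=n^{-1/2}\sum_{i\notin I}U_i\varpi_iv_{ij}$. Given all $(U_i,J_i)$, the $\Xi_j$ are iid Rademacher sums with a common variance $\widehat\omega\ge\omega/3$. By Khintchine's inequality, the conditional mean of $|\Xi_j|$ is at least $\sqrt{\widehat\omega/3}$. The conditional variance of $k^{-1}\sum_j|\Xi_j|$ is at most $\widehat\omega/k$. Chebyshev's inequality now proves \eqref{eq:max}.

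\medskip\noindent\underline{The estimators.}
Choose $a_n\to\infty$ with $a_n\le k^{1/8}$, so slowly that
\[
\varepsilon^2:=a_nn^{-1/2}(rk)^{-1/4}\le\bar\varepsilon_n^2 .
\]
Then $\varepsilon=o(n^{-1/4})$. Put $h^2=\varepsilon^22^k/q$, which is at most $n^{-1/8}$. For fold $I$, let $\widehat u$ maximize $\sum_{i\notin I}(2D_i-1)Y_iK(X_i,x_u)$. It also maximizes $g_I(x_u)$. Define
\[
\widehat m=\tfrac12+h\mathbf{1}\{X=x_{\widehat u}\},\qquad
\widehat\mu_0=h\mathbf{1}\{X=x_{\widehat u}\},\qquad\widehat\mu_1=0 .
\]
These fits use only the training data. They have $\varepsilon_n=\varepsilon$ and satisfy Assumption \ref{as:lsv}. By \eqref{eq:bias},
\[
B_I=\frac{|I|}{\sqrt n}\,\frac{\varepsilon^2}{1/2-h}\,\psi(x_{\widehat u}).
\]
By \eqref{eq:max}, with probability tending to one,
\[
\sum_I\ip{B_I}{H_I}\ge c\sqrt n\,\varepsilon^2\sqrt\omega\ge c'a_ns .
\]
With $\beta=C\sqrt n\,\varepsilon^2$ we have $\beta\sqrt s=O(a_nsk^{-1/4})=o(a_ns)$. Lemmas \ref{lem:error} and \ref{lem:expansion} therefore give $(S_n-C_n)/s\to\infty$ in probability, while $(\widehat q_{1-\alpha}-C_n)/s=O_P(1)$. \qed

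\subsection{Proof of Proposition \ref{prop:all}}

Write $r=\bar r_n$, $q=r^{-1/2}$ and $d=\lceil\log r/\log\{2/(1+\kappa^2)\}\rceil$. Let $X_c$ equal $0$ with probability $q$, and otherwise be drawn uniformly from $\{0,1\}^d$. Then $q'=\Pr(X_c=0)\in[q,2q]$. On the cube, $K$ equals $\kappa$ raised to the Hamming distance. That distance is Binomial$(d,1/2)$ whenever one of the two points is a uniform draw. Hence
\[
\E K^2\le q^2+\{(1+\kappa^2)/2\}^d\le2/r .
\]
It follows that $\|\iota\|^2=\E K\to0$, so $\|\psi\|\to1$ uniformly. Since $q^2\|\psi(0)\|^4\le\E\ip{\psi(X_c)}{\psi(X_c')}^2\le\E K^2$, we obtain $R_n\asymp r$.

Let $X=(X_c,W)$, with $W$ uniform on $[0,1]$ and independent of $X_c$. Divide $[0,1]$ into $n^3$ equal intervals. Let $\sigma$ range over the functions that, on each interval, equal $1$ on one half and $-1$ on the other. Put $h=\bar\varepsilon_n/\sqrt{q'}$, which tends to zero, and $h_X=h\mathbf{1}\{X_c=0\}$. Outcomes take values in $\{\pm1\}$, and $D$ is independent of the potential outcomes given $X$. Define
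\begin{align*}
P_\sigma:&\quad m=\tfrac12+h_X\sigma(W),\qquad\mu_0=\mu_1=h_X\sigma(W),\qquad Y(0)=Y(1);\\
P_n^1:&\quad m=\tfrac12,\qquad\mu_1=2h_X^2,\qquad\mu_0=-2h_X^2 .
\end{align*}
Let $\mathcal{N}_n=\{P_\sigma\}$. Assumption \ref{as:model} holds because the conditional variance of $Y$ tends to one. Under $P_n^1$, $\E\{U\psi\}=4h^2q'\psi(0)$, so $M_n\asymp\bar\varepsilon_n^4$.

(a) Every error is bounded pointwise by $h_X$, whose $L^p$ norm is $\bar\varepsilon_n(q')^{1/p-1/2}$.

(b) Draw $\sigma$ uniformly and condition on $X_1,\dots,X_n$, whose law is the same under all these distributions. With probability at least $1-1/n$, the $W_i$ lie in distinct intervals. The $\sigma(W_i)$ are then independent fair signs. The pairs $(2D_i-1,Y_i)$ are independent, and pair $i$ takes the value $(a,y)\in\{\pm1\}^2$ with probability
\[
\E_\sigma\,\tfrac14\{1+2h_{X_i}\sigma(W_i)a\}\{1+h_{X_i}\sigma(W_i)y\}=\tfrac14(1+2h_{X_i}^2ay).
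\]
This is its conditional law under $P_n^1$. The mixture of the null sample laws is therefore within $1/n$ of the alternative sample law in total variation.

(c) Under $P_n^1$ the fitted propensity score is exact, so $\eta_n=0$. Apply Proposition \ref{prop:valid}(c), and then part (b).

(d) Let $P_n^0$ be the distribution with $h=0$. For one observation, $\chi^2(P_n^1\|P_n^0)=4h^4q'\le4\bar\varepsilon_n^4r^{1/2}=o(1/n)$. The $\chi^2$ divergence between the sample laws thus tends to zero. \qed

\subsection{Proof of Proposition \ref{prop:rademacher}}

Use any one $P_\sigma$ and the fits from the previous proof, now with
\[
h=\tfrac14,\qquad q=\min\{\bar\varepsilon_n^2,n^{-3/4}\},\qquad d=\lceil6\log n/\log\{2/(1+\kappa)\}\rceil .
\]
Then $nq\to\infty$ and $q'\in[q,2q]$. The assumptions hold as before, with $\varepsilon_n=\sqrt{q'}/4\le\bar\varepsilon_n$. The score $\widehat V=2(2D-1)Y$ has conditional mean $\frac14\mathbf{1}\{X_c=0\}$, so $\widehat\delta=O_P(n^{-1/2})$.

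Let $\mathcal{C}=\{i:X_{c,i}=0\}$ and $\Omega_n=n^{-1}\sum_{i\notin\mathcal{C}}\widehat U_i^2$. The off-diagonal kernel entries outside $\mathcal{C}\times\mathcal{C}$ are nonnegative, and their sum has expectation at most $n^2\{(1+\kappa)/2\}^d\le n^{-4}$. All $\widehat U_i$ and $w_i^*$ are bounded. Hence
\[
S_n=\Omega_n+\frac1n\Big(\sum_{i\in\mathcal{C}}\widehat U_i\Big)^2+O_P(n^{-4})=\Omega_n+n(q')^2\{\tfrac1{16}+o_P(1)\}.
\]
Since $e_i^2=1$, \eqref{eq:w} gives
\[
(w_i^*)^2=\widehat U_i^2-2\widehat U_i\{\theta^*(1+e_i)+\theta'\}+O\big((\theta^*)^2+(\theta')^2\big).
\]
The four quantities $\theta^*$, $\theta'$, $n^{-1}\sum_{i\notin\mathcal{C}}\widehat U_i$ and $n^{-1}\sum_{i\notin\mathcal{C}}e_i\widehat U_i$ are $O_P(n^{-1/2})$. Thus $n^{-1}\sum_{i\notin\mathcal{C}}(w_i^*)^2=\Omega_n+O_P(1/n)$. Also $\sum_{i\in\mathcal{C}}w_i^*=O_P(\sqrt{nq})$. Therefore $S_n^*=\Omega_n+O_P(q)$, and the same holds for $\widehat q_{1-\alpha}$. The result follows because $n(q')^2/q\to\infty$. \qed

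\subsection{Proof of Proposition \ref{prop:beyond}}

Appendix \ref{app:valid} covers all three designs, except that the proof of Proposition \ref{prop:valid}(b) needs $\gamma=0$. This holds for DiD. It remains to transfer the two examples.

For LATE, take $Z=D$, let every unit be a complier, and use the exact first-stage regressions. Then $A=\widehat A=1$, and all scores coincide with those under unconfoundedness. The proofs of Propositions \ref{prop:sharp} and \ref{prop:all} use the bootstrap only through Appendix \ref{app:valid}, so they apply unchanged.

For DiD, take $G=D$, let the first-period outcome be zero, and let the second-period potential outcomes be $Y(0)$ and $Y(1)$. Conditional parallel trends then holds. In both examples $\E\{G\mid X_c\}=1/2$, so $\iota$ and $R_n$ are unchanged. In the first example, $U$ is halved and $b_I$ is unchanged because $\widehat\mu_1=\mu_1$. In the second, $\E\{U\psi\}$ is halved under $P_n^1$. These changes affect only constants. \qed

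\end{document}
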